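# A Short Proof That Passing And Bouncing Messages Converge

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Belief propagation (BP) computes the marginals of a tree-structured distribution by local updates [Pearl, 1988]. Iterative proportional fitting (IPF) adjusts a distribution to prescribed marginals by rescaling one variable at a time [Deming and Stephan, 1940]. Its limit is the distribution with those marginals that is nearest to the starting one in KL divergence. Proofs of this were given by [Darroch and Ratcliff, 1972] and [Csiszár, 1975], and an implementation on junction trees by [Jiroušek and Přeučil, 1995].

The two algorithms were merged by [Teh and Welling, 2001a] (see also [Teh and Welling, 2001b]). Their procedure, IPF-BP, runs the BP updates while holding the beliefs of the observed nodes at the prescribed values. Their main result, Theorem 2 of the report, states that on a tree some ordering of these updates converges to the minimum divergence solution, and expresses that solution through the messages. The proof introduces Lagrange multipliers and handles observed leaves by quoting the convergence of IPF and the exactness of BP. It reaches the general case by cutting the tree at the observed nodes and gluing the partial solutions together.

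The method was later carried over to junction trees [Teh and Welling, 2003] and reappeared in optimal transport [Singh et al., 2020, Haasler et al., 2021a, Haasler et al., 2021b]. The last three papers also reduce to observed leaves and quote a general convergence theorem. In [Haasler et al., 2021a], for example, convergence of the scaling factors comes from the theory of coordinate descent in [Luo and Tseng, 1992].

In this paper we prove the theorem of Teh and Welling directly on the uncut tree. We compare the belief at each node with the product of its potential and incoming messages, and record the ratio. These ratios define a joint distribution that stays normalized throughout the run. Their mean logarithms never decrease, and their limits are the factors in the formula of Teh and Welling. The proof uses only the inequality $\log z\le z-1$ and elementary facts about bounded sequences.

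Several ideas are borrowed. Updating messages only along a path is proposed in section 2.4 of [Teh and Welling, 2001a], scaling factors are standard in IPF, and the divergence argument in the middle of the proof is a specialization of the one in [Csiszár, 1975], written out in full. Section 4 describes what has been removed from the earlier proofs.

## 2 Iterative Proportional Fitting Along a Walk

Let $T$ be a finite tree with at least one edge. Node $i$ has a variable $x_i$ with finitely many states, and a set $N(i)$ of $n_i$ neighbors. The prior is

$$P(x)\propto\prod_{(ij)}\Psi_{ij}(x_i,x_j)\prod_i\Psi_i(x_i). \tag{1}$$

The updates divide by potentials and messages, so we take the potentials to be positive. Without some such hypothesis the theorem is false, and section 3 determines exactly when it survives zeros.

The nodes are divided into observed nodes $V$ and hidden nodes $H$. Each $i\in V$ has a prescribed distribution $\hat b_i$. Observed nodes may have any degree and $\hat b_i$ may have zeros, so hard evidence is included.

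### 2.1 Belief propagation with clamped nodes

IPF-BP starts from arbitrary positive messages $M_{ij}$ and uses three updates, numbered (5,6,7) in [Teh and Welling, 2001a]:

$$b_i(x_i)=\hat b_i(x_i)\ \ \text{if } i\in V,\qquad b_i(x_i)\propto\Psi_i(x_i)\prod_{k\in N(i)}M_{ki}(x_i)\ \ \text{if } i\in H, \tag{2}$$

$$\Lambda_{ji}(x_i)=\frac{b_i(x_i)}{\Psi_i(x_i)M_{ji}(x_i)}, \tag{3}$$

$$M_{ij}(x_j)=\sum_{x_i}\Psi_{ij}(x_i,x_j)\Psi_i(x_i)\Lambda_{ji}(x_i). \tag{4}$$

Each $b_i$ sums to one, and the messages $M_{ij}$ remain positive. The pairwise beliefs are

$$b_{ij}(x_i,x_j)\propto\Psi_{ij}(x_i,x_j)\Psi_i(x_i)\Psi_j(x_j)\Lambda_{ji}(x_i)\Lambda_{ij}(x_j). \tag{5}$$

At convergence a hidden node has $\Lambda_{ji}\propto\prod_{k\in N(i)\setminus j}M_{ki}$. Thus (2) and (5) are the usual BP beliefs, equations (3,4) of the report, with the clamping taken into account at observed nodes.

We order the updates by letting a walker move along the edges of $T$. **On arriving at $i$ it performs (2). On leaving $i$ for $j$ it performs (3) and (4).** Its initial placement counts as an arrival. A *tour* is a closed walk through all the nodes, such as a depth-first traversal.

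### 2.2 The minimum divergence problem

Call a distribution $R$ *feasible* if its marginal $R(x_i)$ equals $\hat b_i(x_i)$ for all $i\in V$. A suitable product distribution is always feasible. The problem is to minimize $KL(R\|P)$ over feasible $R$.

We need one inequality. For distributions $p$ and $p'$, applying $\log z\le z-1$ to $z=\sqrt{p'(x)/p(x)}$ and averaging under $p$ gives

$$KL(p\|p')\ \ge\ 2-2\sum_x\sqrt{p(x)p'(x)}\ =\ \sum_x\Big(\sqrt{p(x)}-\sqrt{p'(x)}\Big)^2. \tag{6}$$

So divergences are nonnegative, and $KL(p\|p')\to0$ forces $p-p'\to0$.

### 2.3 Convergence of IPF-BP

**Theorem 1** *Let the walker repeat any tour. Then all messages and beliefs converge. The minimum divergence problem has a unique solution $Q$, the limiting beliefs are its node and edge marginals, and the limiting messages satisfy*

$$Q(x)\propto P(x)\prod_{i\in V}\left(\left(\frac{\Psi_i(x_i)}{\hat b_i(x_i)}\right)^{n_i-1}\prod_{j\in N(i)}\Lambda_{ji}(x_i)\right), \tag{7}$$

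*where the factor for $i$ is read as zero when $\hat b_i(x_i)=0$.*

**Proof.** At each arrival at a node $i$, record the function $u_i(x_i)$ defined by

$$b_i=u_i\,\Psi_i\prod_{k\in N(i)}M_{ki}, \tag{8}$$

and keep it until the next arrival at $i$. If $i$ is hidden, $u_i$ is a positive constant function. If $i$ is observed, $u_i$ is positive exactly where $\hat b_i$ is. When the walker leaves for $j$, update (3) sets

$$\Lambda_{ji}=u_i\prod_{k\in N(i)\setminus j}M_{ki}. \tag{9}$$

Number the arrivals after the first tour $t=0,1,2,\dots$, and just after arrival $t$ put

$$q_t(x)=\prod_{(ij)}\Psi_{ij}(x_i,x_j)\prod_i\Psi_i(x_i)u_i(x_i). \tag{10}$$

*Step 1: the belief under the walker is a marginal of $q_t$.* Suppose the walker is at $r$. Take $i\ne r$, and let $j$ be the neighbor of $i$ in the direction of $r$. Since $T$ is a tree, the walker last left $i$ for $j$ and has stayed on $j$'s side of that edge ever since. Hence (9) and (4) still hold for this pair $i,j$.

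Sum (10) over the variables other than $x_r$, farthest from $r$ first. By (9) and (4), the sum over $x_i$ produces $M_{ij}(x_j)$. What remains at the end is the right side of (8) at $r$, so

$$q_t(x_r)=b_r(x_r). \tag{11}$$

In particular $q_t$ sums to one. An arrival at a hidden node can only multiply $q_t$ by a constant, so it changes neither $q_t$ nor that node's $u_i$. Consequently

$$q_t(x)=c\,P(x)\prod_{i\in V}u_i(x_i) \tag{12}$$

with $c>0$ independent of $t$.

*Step 2: $q_t$ converges to the minimizer.* For $i\in V$ let $\gamma_i=\sum_{x_i}\hat b_i(x_i)\log u_i(x_i)$, with $0\log0=0$. Let $G_t$ be the value of $\log c+\sum_{i\in V}\gamma_i$ at time $t$. By (12), every feasible $R$ satisfies

$$KL(R\|P)=KL(R\|q_t)+G_t. \tag{13}$$

Moreover

$$G_{t+1}-G_t=KL(q_{t+1}\|q_t). \tag{14}$$

Indeed, both sides vanish if arrival $t+1$ is at a hidden node. If it is at $r\in V$, then $q_{t+1}/q_t=u_r^{\rm new}/u_r^{\rm old}$, and by (11) both sides are the mean under $\hat b_r$ of the logarithm of this ratio.

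Only one $\gamma_i$ changes at a time, so by (14) each is nondecreasing. By (13) their sum is bounded above. Therefore each $\gamma_i$ converges, and $q_{t+1}-q_t\to0$ by (14) and (6).

Let $Q$ be the limit of some subsequence $q_{t_n}$. The walker reaches each $i\in V$ within one tour of time $t_n$, and at that moment the marginal at $i$ is $\hat b_i$. As consecutive differences tend to zero, $Q$ is feasible.

By (13), $KL(Q\|q_t)$ is then nonincreasing. It tends to zero along $t_n$, hence along the whole sequence. Thus $q_t\to Q$ and $G_t\to KL(Q\|P)$. For any feasible $R$, (13) now gives

$$KL(R\|P)-KL(Q\|P)=\lim_t KL(R\|q_t)\ge0,$$

and equality forces $R=\lim q_t=Q$. So $Q$ is the unique minimizer.

*Step 3: the messages converge.* Let $a,a'$ be states of $i\in V$ with $\hat b_i(a)>0$. Choose $x$ with $x_i=a$ and $Q(x)>0$, and let $x'$ be $x$ with that coordinate changed to $a'$. By (12),

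$$\frac{u_i(a')}{u_i(a)}=\frac{q_t(x')\,P(x)}{q_t(x)\,P(x')},$$

which has a finite limit. Therefore so does

$$u_i(a')=e^{\gamma_i}\prod_{a:\ \hat b_i(a)>0}\left(\frac{u_i(a')}{u_i(a)}\right)^{\hat b_i(a)}.$$

Thus every $u_i$ converges. By (9), (4) and induction on the number of nodes on $i$'s side of the edge $(ij)$, so do $\Lambda_{ji}$ and $M_{ij}$. By (8), so does $b_i$.

The limits satisfy (4), (8) and (9) at all nodes and edges simultaneously, and (10) becomes a formula for $Q$. The summation in Step 1 can therefore be directed at any node $i$, and it gives $Q(x_i)=b_i(x_i)$. If both ends of an edge are left unsummed, it shows that $Q(x_i,x_j)$ is the right side of (5).

Finally, for $i\in V$, multiply (9) over the neighbors of $i$ and use (8):

$$\prod_{j\in N(i)}\Lambda_{ji}=u_i\Big(u_i\prod_{k\in N(i)}M_{ki}\Big)^{n_i-1}=u_i\left(\frac{\hat b_i}{\Psi_i}\right)^{n_i-1}.$$

So the factor for $i$ in (7) is $u_i$, and (7) is the limit of (12). □

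This completes the proof of the theorem of Teh and Welling. The next two results are extensions of it.

### 2.4 Scheduling of the walk

The walk need not be periodic. The following argument is the one known from random Bregman projections [Bauschke and Borwein, 1997].

**Theorem 2** *The conclusions of Theorem 1 hold for every walk that visits each node infinitely often.*

**Proof.** Start the clock once every node has been visited and left. Periodicity was used only to show that $Q=\lim q_{t_n}$ is feasible. Suppose the set $W$ of observed nodes at which $Q$ has the wrong marginal is nonempty.

An arrival outside $W$ does not increase $KL(Q\|q_t)$, because the mean of $\log(q_{t+1}/q_t)$ under $Q$ is then the quantity in (14). Let $s_n+1$ be the first time after $t_n$ at which the walker arrives in $W$. Then $KL(Q\|q_{s_n})\le KL(Q\|q_{t_n})\to0$, so both $q_{s_n}$ and $q_{s_n+1}$ tend to $Q$. Some $i\in W$ is the site of infinitely many of these arrivals, and (11) gives $Q(x_i)=\hat b_i(x_i)$, a contradiction. □

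## 3 Extension to Vanishing Potentials

With zeros in the potentials, (7) can fail even when the minimum divergence is finite. Take two adjacent binary nodes, both observed with uniform marginals, and let $P$ be uniform on $\{00,01,11\}$. The only feasible distribution of finite divergence is uniform on $\{00,11\}$. But any $P(x)v_1(x_1)v_2(x_2)$ that is nonzero at $00$ and $11$ is also nonzero at $01$.

For (7) to hold, $Q$ must be a rescaling of $P$ by functions of the observed variables. This is the form supplied by the Lagrange multipliers in the original proof, and it turns out to be sufficient as well. The estimate used below is an error bound in the spirit of [Luo and Tseng, 1992] and [Carlier, 2022].

**Theorem 3** *Let the potentials be nonnegative, put $0/0=0$, and suppose some feasible $R$ has $KL(R\|P)<\infty$. Along a repeated tour the beliefs converge to the marginals of the unique minimizer $Q$. If $Q(x)\propto P(x)\prod_{i\in V}v_i(x_i)$ for some nonnegative functions $v_i$, then all conclusions of Theorem 1 hold.*

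**Proof.** Let $\Omega$ be the set of $x$ with $P(x)>0$ and $\hat b_i(x_i)>0$ for all $i\in V$. It contains the support of $R$, so every state in the support of any $\hat b_i$ occurs in some $x\in\Omega$. By induction over the updates, each $b_i$, $u_i$, $\Lambda_{ji}$ and $M_{ij}$ is positive at every $x\in\Omega$. No positive number is ever divided by zero, and (8) and (9) remain valid.

Each $q_t$ has support $\Omega$, and the hidden $u_i$ are constant on $\Omega$. Steps 1 and 2 therefore apply on $\Omega$ and give $q_t\to Q$. The summation in Step 1 shows that $b_i$ is a marginal of the current $q_t$ just after each arrival at $i$, and that $b_{ij}$ is one just after each crossing of $(ij)$. They change at no other times, which proves the first claim.

Now let $Q$ have the stated form, so that $Q>0$ on $\Omega$. On $\Omega$ we can write

$$f_t:=\log(Q/q_t)=\sum_{i\in V}f_{t,i}(x_i),$$

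with the summands chosen as fixed linear functions of $f_t$. Put $D_t=KL(Q\|q_t)$ and let $m$ be the length of the tour. By (6), $Q-q_t=O(\sqrt{D_t})$, and hence $f_t$ and all $f_{t,i}$ are $O(\sqrt{D_t})$.

By (13), (14) and (6), each of the next $m$ steps changes $q_t$ by $O(\sqrt{D_t-D_{t+m}})$. One of these steps fits the marginal at $i\in V$, so $\hat b_i(x_i)-q_t(x_i)$ obeys the same bound. Thus for some constant $C>1$,

$$D_t\le D_t+KL(q_t\|Q)=\sum_{i\in V}\sum_{x_i}\big(\hat b_i(x_i)-q_t(x_i)\big)f_{t,i}(x_i)\le C\sqrt{D_t}\sqrt{D_t-D_{t+m}}.$$

It follows that $D_{t+m}\le(1-C^{-2})D_t$, so $f_t\to0$ geometrically.

On $\Omega$, arrival $t+1$ changes the logarithm of the updated $u_i$ by $f_t-f_{t+1}$, and these changes are absolutely summable. Hence each $u_i$ converges at the states that occur in $\Omega$. At all other states it is eventually zero, by (11). The rest of Step 3 uses only the convergence of the $u_i$. □

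## 4 Comparing the Proofs

The proof in [Teh and Welling, 2001a] has the following parts, most of which recur in the later treatments.

| Earlier ingredient | In the proof of Theorem 1 |
|---|---|
| Lagrange multipliers, to obtain the product form of $Q$ | Not needed: the $u_i$ are read off from the run |
| Exactness of an inner BP loop (quoted) | One summation, in Step 1 |
| Convergence of IPF (quoted) | Proved by (13) and (14) |
| Cutting the tree and replicating observed nodes | Not needed |
| Gluing the segments, then checking normalization and marginals | Not needed |
| Uniqueness of a feasible product form, to identify the glued distribution | Not needed: (13) gives optimality directly |

One could make the original proof self-contained by inserting Csiszár's argument and a proof of BP exactness. The cutting and gluing would remain, and one would still have to pass from convergence of distributions to convergence of messages. Two observations shorten this route.

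The first concerns the scaling factor. The original proof identifies it with a message $\Lambda_{ji}$. By (9) that identification is in general correct only at a leaf, which is why the tree has to be cut. The ratio $u_i$ in (8) is the scaling factor at a node of any degree. With this choice the exponent $n_i-1$ in (7) comes from multiplying $n_i$ copies of (9).

The second is that each $\gamma_i$ is monotone on its own. The limit $Q$ determines $u_i$ only up to a scalar, and $\gamma_i$ fixes that scalar. So the same quantities that prove convergence of the distributions also prove convergence of the unnormalized messages. For positive potentials no rate estimate or coordinate descent theorem is required.

## 5 Discussion

We have shown that IPF-BP converges along any walk that keeps visiting every node, and that for repeated tours the theorem extends to vanishing potentials exactly when the minimizer is a rescaling of the prior.

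The tree matters because a walker who leaves a node must return by the same edge, so all messages pointing toward the walker are up to date. On a graph with cycles this fails, and (11) need not hold. Our results concern exact inference on trees, and we make no claim about the loopy extension in section 3 of [Teh and Welling, 2001a].
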